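# Learning the Product Unavailability Effect from Sales Data under Logit Preferences: A Golden-Ratio Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers who fail to find their preferred products may leave the store, but sales data do not record these failures. We study customers who rank $n$ products according to a multinomial logit model with unknown weights. After each unavailable product, they leave with a probability that is an arbitrary unknown function of their failures so far. The retailer may offer any assortments and observes only which product, if any, each customer buys. We show that, for fixed small $\varepsilon$ and large $n$, the number of customers needed to predict the sales of all $2^n$ assortments within additive error $\varepsilon$ is
$$n^{\log_\varphi(1/\varepsilon)\,\pm\, O(\log\log(1/\varepsilon))},\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
The same number is necessary and sufficient to find a cardinality-constrained assortment within $\varepsilon$ of the optimal revenue, for product revenues in $[0,1]$. The lower bound holds even when the weights are known and equal and the leaving probability increases with every failure.

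## 1. Introduction

Assortment planning rests on a forecast of what customers will do when a product is missing. Some substitute and others leave, and the decision can depend on which products they have already failed to find. Mehrani and Sefair (2020) argue that this *cumulative effect of product unavailability* must be part of the assortment decision. They also point out that the distribution of preference lists is hard to obtain from data. They therefore specify leaving probabilities by product and list position, and they optimize against a worst-case list.

This raises a basic question. Can the unavailability effect be learned from sales without assuming its form? A leaving rule has exponentially many parameters, and the retailer never sees the failures on which it acts.

We answer this question when products are ranked by a single multinomial logit (MNL) model. For every fixed additive accuracy, polynomially many customers suffice to predict the sales of every assortment, whatever the leaving rule. We also determine the degree of the polynomial up to a lower-order term. For fixed $k$ and large $n$, the best worst-case error attainable with $n^k$ customers is $\varphi^{-k}$, up to factors polynomial in $k$. In this sense, each additional factor $n$ of data divides the error by the golden ratio.

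Section 2 reviews related work. Section 3 introduces the choice model, and Section 4 states the learning problem and the main theorem. Section 5 gives the learning algorithm, Section 6 proves the matching lower bound, and Section 7 concludes.

## 2. Literature review

### 2.1. Choice models

Several models let unavailability drive customers away while keeping logit preferences. In the general attraction model of Gallego et al. (2015), each missing product diverts part of its demand to the no-purchase option. Bai et al. (2024) let customers examine only their highest-ranked alternatives, and they give an approximation scheme for the assortment problem with known parameters. The stochastic model of Mehrani and Sefair (2020) has leaving probabilities that depend on the last product and its position. With logit rankings, all three are special cases of our model. The worst-case-list objective of Mehrani and Sefair is a different object, which we do not study.

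Other models of sequential substitution include the Markov chain model of Blanchet et al. (2016) and the random-walk model of Berbeglia (2016).

### 2.2. Estimation methods

The plain MNL model can be learned to fixed accuracy from $O(n\log n)$ observations (Chierichetti et al. 2026). Gupta and Hsu (2017) identify the Markov chain model from choice probabilities, and Farias et al. (2013) introduce a nonparametric approach to general ranking-based models.

The closest work is Chierichetti et al. (2024). They show that assortments of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a general random utility model to small constant error. This gives learning bounds of the form $n^{O(\sqrt n)}$. Their work and ours both approximate the event that a list misses an assortment by a polynomial, an idea that goes back to Linial and Nisan (1990).

We use several other established ideas. The estimation of low-degree Fourier coefficients is due to Linial et al. (1993). The pairing of polynomial approximation with moment-matching lower bounds appears in Wu and Yang (2016) and, for $L^1$ approximation, in Kalai et al. (2008) and Diakonikolas et al. (2021). The proof of Lemma 1 uses a Wiener–Hopf argument of the kind in Baxter (1961).

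This paper makes three contributions. First, it gives what is, to our knowledge, the first polynomial sample bound at fixed accuracy for logit preferences with an unrestricted leaving rule. Second, it proves a lower bound with the same leading exponent, which persists when the rule is cumulative. Third, it shows that choosing one good assortment under a cardinality constraint has the same leading exponent as predicting all assortments.

## 3. Logit choice model under an arbitrary unavailability effect

Let $I=\{1,\dots,n\}$ be the set of products. Product $i$ has weight $\nu_i>0$, and we write $\nu(S)=\sum_{i\in S}\nu_i$. A customer draws independent exponential variables $X_i$ with rates $\nu_i$ and examines the products in increasing order of $X_i$. This is the MNL ranking.

A *leaving rule* assigns a probability $q(\sigma)$ to every sequence $\sigma$ of distinct products, including the empty one. Having found $\sigma$ unavailable, the customer leaves with probability $q(\sigma)$. Otherwise she examines the next product and buys it if it is offered. An MNL no-purchase option can be absorbed into $q$. We call the rule *cumulative* if $q(\sigma)<q(\sigma')$ whenever $\sigma$ is shorter than $\sigma'$.

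Let $p(i,S)$ be the probability that she buys $i$ from assortment $S$, and let $p(D,S)=\sum_{i\in D}p(i,S)$.

**Example 1.** Let $n=3$ with equal weights, and let $q(\emptyset)=0$. The customer leaves with probability $0.2$ after one failure. After two failures, she leaves with probability $0.5$ if they are $\{1,2\}$ and $0.3$ otherwise. Then $p(3,\{3\})=2.2/3$ and $p(2,\{2\})=2.36/3$, although Products 2 and 3 sell equally when offered together.

If the leaving decisions are drawn in advance, each customer has a list and buys its first offered product. The model is therefore ranking-based. In particular:

> **(R)** For $S\subseteq S'$, a customer's choices from $S$ and $S'$ differ only if she buys a product of $S'\setminus S$ when offered $S'$.

The class has a simple axiomatic description. The proof is the inversion argument of Block and Marschak (1960) and Falmagne (1978).

**Proposition 1.** *A ranking-based model arises from the weights $\nu$ and some leaving rule if and only if there is a function $f$ with*
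$$p(i,S)=\nu_i f(S)\qquad\text{for all } i\in S\subseteq I. \tag{1}$$

*Proof.* Let $P(A)$ be the probability that the first $|A|$ entries of the list form the set $A$. Let $Q(A,i)$ be the probability that, in addition, the next entry is $i$. Then
$$p(i,S)=\sum_{A\cap S=\emptyset}Q(A,i),\qquad P(\emptyset)=1,\qquad P(A)=\sum_{i\in A}Q(A\setminus\{i\},i).$$
In our model, memorylessness makes $Q(A,i)$ proportional to $\nu_i$ over $i\notin A$, which gives (1).

Conversely, Möbius inversion gives $Q(A,i)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}p(i,I\setminus A')$. Under (1), this is proportional to $\nu_i$. When $P(A)>0$, let a customer who has found the set $A$ unavailable leave with probability $1-\sum_{i\notin A}Q(A,i)/P(A)$. Induction on $|A|$ shows that this rule reproduces $P$ and $Q$. ∎

Define the *miss indicator* $m_S(A)=\mathbf 1[S\cap A=\emptyset]$. Fix disjoint sets $D\ne\emptyset$ and $W$. Let $A$ be the random set of products of $W$ ranked above every product of $D$. Let $g(A)\in[0,1]$ be the conditional probability, given $A$, that the customer would stay if all products ranked above $D$ were unavailable. Then
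$$p(D,D\cup S)=\mathbb E\,[g(A)\,m_S(A)]\qquad\text{for all } S\subseteq W. \tag{2}$$
The leaving rule enters (2) only through the bounded function $g$.

## 4. Learning and assortment optimization

The retailer knows neither $\nu$ nor $q$. She offers assortments to independent customers, possibly adaptively and with no size limit, and observes each purchase or no-purchase outcome. We consider two tasks, each to be completed with probability at least $2/3$ under every model.

- **Prediction.** Return estimates $\hat p$ with $\max_S\sum_{i\in S}|\hat p(i,S)-p(i,S)|\le\varepsilon$.
- **Optimization.** Given revenues $r_i\in[0,1]$ and a limit $\bar c$, return an assortment of size at most $\bar c$ whose revenue $\sum_{i\in S}r_ip(i,S)$ is within $\varepsilon$ of the best such assortment.

We count customers, not computing time.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon>0$ be sufficiently small, let $L=\log_\varphi(1/\varepsilon)$, and let $n\ge n_0(\varepsilon)$. For either task, the least worst-case number of customers lies between*
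$$n^{L-C\ln L}\qquad\text{and}\qquad n^{L+C\ln L}.$$
*The same holds if the leaving rule is known to be cumulative.*

*Proof.* Predictions with error $\varepsilon/2$ solve the optimization task. For the upper bound, apply Proposition 2 with the least $k\ge8$ such that $100(k+1)^{3/2}\varphi^{-k}\le\varepsilon$. For the lower bound, apply Proposition 3 with the largest $k$ such that $\varphi^{-k}/(20000k^6)\ge\varepsilon$. In both cases $k=L+O(\ln L)$. ∎

## 5. Solution approach

By (2), it suffices to approximate $m_S$ in $L^1$ by a function whose inner product with $g$ can be estimated from sales. Section 5.1 approximates $m_S$ by a polynomial of degree $k$ whose coefficients depend on the customer's exponential time. Section 5.2 replaces that unobservable time by functions that can be generated by offering assortments. Section 5.3 gives the algorithm.

### 5.1. A polynomial approximation under the Poisson distribution

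Define
$$e_k(s)=\min\{e^{-s},\;9\sqrt{1+s}\,\varphi^{-k}\},\qquad \varepsilon_k=10(k+1)^{3/2}\varphi^{-k}.$$
Splitting at $s=k$ shows that
$$\sup_{s\ge0}e_k(s)+\int_0^\infty e_k(s)\,ds\le\varepsilon_k. \tag{3}$$

**Lemma 1.** *Let $N$ be Poisson with mean $s$, and let $k\ge1$. There is a polynomial $P$ of degree at most $k$ with $\mathbb E\,|\mathbf 1[N=0]-P(N)|\le e_k(s)$.*

*Proof.* The choice $P=0$ has error $e^{-s}$, so we need only attain the second bound. We may assume $s>0$.

We work with Laurent series on the unit circle, and $\|\cdot\|$ denotes the sum of the absolute values of the coefficients. Let
$$u(z)=e^{s(z-1/z)}=\sum_l u_lz^l.$$
The coefficients of $u$ and $u^{-1}$ at the indices $\pm l$ all have absolute value $|u_l|$. Since $\varphi-1/\varphi=1$, we have $|u|\le e^s$ on the circle $|z|=\varphi$. Cauchy's estimate gives $|u_l|\le e^s\varphi^{-l}$, and hence
$$\eta:=\sum_{l>k}|u_l|\le e^s\varphi^{1-k}.$$
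If $\eta>1/2$, then $e^{-s}<2\varphi^{1-k}$ and $P=0$ suffices. Assume $\eta\le1/2$.

Let $\Pi_-$, $\Pi_+$ and $\Pi_>$ retain the powers that are negative, nonnegative and greater than $k$, respectively. On series $y=\Pi_>y$, define
$$\mathcal Ly=\Pi_>\big(u^{-1}\,\Pi_-(uy)\big).$$
Each of the two multiplications contributes only through coefficients whose index exceeds $k$ in absolute value. Thus $\|\mathcal L\|\le\eta^2\le1/4$, and the equation $y-\mathcal Ly=\Pi_>u^{-1}$ has a solution with $\|y\|\le4\eta/3$.

Put $R=\Pi_+(uy)$. Then $\Pi_>(u^{-1}R)=y-\mathcal Ly=\Pi_>u^{-1}$, so $u^{-1}(1-R)$ has no powers above $k$. Consider
$$Q:=e^{-s/z}\,u^{-1}(1-R)=e^{-sz}(1-R).$$
The first expression has no powers above $k$, and the second has no negative powers. Hence $Q=\sum_{l=0}^kQ_lz^l$ is a polynomial.

Set $P(j)=\sum_lQ_ls^{-l}j(j-1)\cdots(j-l+1)$. The coefficient of $z^j$ in $R=1-e^{sz}Q$ is $(s^j/j!)(\mathbf 1[j=0]-P(j))$. Therefore
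$$\mathbb E\,|\mathbf 1[N=0]-P(N)|=e^{-s}\|R\|\le\tfrac43\,\varphi^{1-k}\|u\|.$$
Parseval's identity gives $\sum_l u_l^2=1$ and $\sum_l l^2u_l^2=2s^2$. Cauchy–Schwarz with weights $1+l^2/(1+s)^2$ then gives $\|u\|^2\le3(1+\pi(1+s))\le16(1+s)$. The result follows because $16\varphi/3<9$. ∎

### 5.2. Using assortments as a clock

In this subsection, $W$ is a set of at most $n$ products with weights in $(0,1]$. The time $t$ is exponential with rate $d\in[\delta,1]$ and independent of the $X_i$, and $A=\{i\in W:X_i\le t\}$. This is the random set in (2) when $d=\nu(D)$.

A *signed mixture* is a function $\kappa=\sum_{B\subseteq W}\beta(B)m_B$, and its *size* is $\sum_B|\beta(B)|$. Since $m_Bm_{B'}=m_{B\cup B'}$, a product of signed mixtures is a signed mixture whose size is at most the product of the sizes.

We use the following consequence of Bernstein's approximation theorem. A uniformly bounded, equicontinuous family of functions on $[0,1]$ can be uniformly approximated by polynomials with a common bound on their degrees and coefficients.

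**Lemma 2.** *For every integer $\gamma\ge0$ and $\zeta>0$, there is a signed mixture $\kappa$, of size bounded in terms of $\gamma,\zeta,\delta$ only, with*
$$\big\|\mathbb E[e^{-\gamma t}\mid A]-\kappa(A)\big\|_2\le\zeta.$$

*Proof.* The case $\gamma=0$ is trivial. Let $V=\nu(W)$, and choose $V_0$ so that $\gamma/\sqrt{\delta V_0}\le\zeta/2$.

*Case 1: $V\ge V_0$.* Given $t$, the variable $Z=|A|/V$ has variance at most $t/V$ and mean
$$\mu(t)=V^{-1}\sum_{i\in W}(1-e^{-\nu_it}),\qquad\text{where}\quad e^{-t}\le\mu'(t)\le1.$$
Define $h$ by $h(\mu(t))=e^{-\gamma t}$, and set $h=0$ beyond the range of $\mu$. Then $h$ is $\gamma$-Lipschitz and $0\le h(z)\le e^{-z}$. It follows that
$$\|h(Z)-e^{-\gamma t}\|_2\le\gamma/\sqrt{\delta V}\le\zeta/2.$$

Viewed as functions of $e^{-z}$, all such $h$ form a bounded equicontinuous family. So $h(Z)$ is uniformly within $\zeta/2$ of a polynomial in $e^{-Z}$ with bounded degree and coefficients. Moreover, $e^{-Z}$ is a mixture of size one: it is the mean of $m_B(A)$ when $B$ contains each product independently with probability $1-e^{-1/V}$. Taking conditional expectations given $A$ completes this case.

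*Case 2: $V<V_0$.* We have $\Pr(|A|>\ell)\le V_0/(\delta\ell)$. Choose $\ell$ so that this is at most $(\zeta/3)^2$. Call a product *small* if its weight is at most $\eta$, to be chosen, and *large* otherwise. There are at most $V_0/\eta$ large products.

The density of $t$ given $A$ is proportional to
$$e^{-(d+V)t}\prod_{i\in A}(e^{\nu_it}-1).$$
Form a surrogate density by replacing $e^{\nu_it}-1$ with $t$ for each small $i\in A$. The surrogate depends only on the large products in $A$ and the number $M$ of small ones.

Suppose $|A|\le\ell$. Up to normalization, the true density is the surrogate times a factor in $[1,e^{\eta\ell t}]$. The surrogate divided by $t^{|A|}e^{-\delta t}$ is nonincreasing, so the surrogate is stochastically dominated by a gamma distribution with shape $|A|+1$ and rate $\delta$. The surrogate mean of the factor is therefore at most $(1-\eta\ell/\delta)^{-\ell-1}$. Choose $\eta$ so that this is at most $1+\zeta/3$. The true and surrogate means of $e^{-\gamma t}$ then differ by at most $\zeta/3$.

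Thus $\mathbb E[e^{-\gamma t}\mid A]$ is within $2\zeta/3$ in $L^2$ of a $[0,1]$-valued function of $M$ and the large products in $A$ that vanishes for $M>\ell$. This function is a bounded combination of boundedly many terms
$$\mathbf 1[\text{the large products in }A\text{ form }A_0]\cdot\mathbf 1[M=l].$$
The first factor is a signed mixture of bounded size, by inclusion–exclusion. The second is a continuous function of $2^{-M}$, so polynomials in $2^{-M}$ approximate it uniformly. Finally, $2^{-M}$ is the mean of $m_B(A)$ over uniformly random sets $B$ of small products. ∎

**Lemma 3.** *There are constants $\Gamma$, $C$ and $\xi\in(0,1/2)$, depending only on $k$ and $\delta$, with the following property. Put $x_i=\xi/(1+n\nu_i)$. There are signed mixtures $\kappa_0,\dots,\kappa_\Gamma$ of size at most $C$ such that, for every $S\subseteq W$ with $w=\nu(S)\le1$, some coefficients $|a_{J\gamma}|\le C$ make*
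$$\psi_S(A)=\sum_{\gamma=0}^\Gamma\kappa_\gamma(A)\sum_{\substack{J\subseteq S\cap A\\|J|\le k}}a_{J\gamma}\prod_{i\in A\setminus J}(1-x_i)$$
*satisfy*
$$\frac{w+d}{d}\;\mathbb E\,|m_S(A)-\psi_S(A)|\le2\varepsilon_k+8\delta. \tag{4}$$

*Proof.* Let $H(A)$ count the sets $J\subseteq S\cap A$ with $|J|\le k$. Given $t$, the count $|S\cap A|$ is dominated by a Poisson variable with mean $t$. Hence $\|H\|_2$ is bounded in terms of $k$ and $\delta$. We construct $\psi_S$ in four steps.

*Step 1: a polynomial with time-dependent coefficients.* Choose $t_0$ with $e^{-\delta t_0}\le\delta^2$. The error in Lemma 1 is continuous in $s$ and convex in $P$. A partition of unity therefore gives polynomials $P_s(j)=\sum_{l\le k}b_l(s)\binom jl$, with $b_l$ continuous on $[0,t_0+1]$, whose error is at most $2e_k(s)$.

Regard $X_i$ as the first point of a Poisson process of rate $\nu_i$. Let $N$ count all points of the products in $S$ up to time $t$. Given $t$, the variable $N$ is Poisson with mean $wt$, and $m_S(A)=\mathbf 1[N=0]$. Furthermore,
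$$\mathbb E[(1+y)^N\mid A,t]=\prod_{i\in S\cap A}\Big(1+\frac{e^{\nu_ity}-1}{1-e^{-\nu_it}}\Big).$$
Each fraction has zero constant term in $y$. Let $\chi(t)$ equal $1$ up to $t_0$, decrease linearly to $0$ at $t_0+1$, and vanish afterward. Comparing coefficients of $y^l$ gives
$$\chi(t)\,\mathbb E[P_{wt}(N)\mid A,t]=\sum_{J\subseteq S\cap A,\ |J|\le k}c_J(t),$$
where
$$c_J(t)=\chi(t)\sum_{l\le k}b_l(wt)\,[y^l]\prod_{i\in J}\frac{e^{\nu_ity}-1}{1-e^{-\nu_it}}.$$
By Jensen's inequality, this sum approximates $m_S(A)$ in $L^1$ within $2\,\mathbb E\,e_k(wt)+\delta^2$.

*Step 2: a common basis.* The function $c_J$ extends continuously in $(t,w,(\nu_i)_{i\in J})$ to a compact set, and it vanishes for $t\ge t_0+1$. The $c_J$ thus form a bounded equicontinuous family of functions of $e^{-t}$. Replace each by $\sum_{\gamma\le\Gamma}a_{J\gamma}e^{-\gamma t}$, with bounded $\Gamma$ and bounded coefficients, and with uniform error at most $\delta^2/\|H\|_2$. This adds at most $\delta^2$ to the $L^1$ error.

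*Step 3: removing the time.* Take conditional expectations given $A$, which does not increase the error. Then replace $\mathbb E[e^{-\gamma t}\mid A]$ by the mixture $\kappa_\gamma$ from Lemma 2, which does not depend on $S$. By Cauchy–Schwarz against $H$, a small enough $\zeta$ adds at most $\delta^2$.

*Step 4: inserting the products $\prod(1-x_i)$.* Each such product differs from $1$ by at most $\min\{1,\sum_{i\in A}x_i\}$. The second moment of this bound is at most $\sum_ix_i\nu_i/\delta\le\xi/\delta$. The $\kappa_\gamma$ are bounded, so a small enough $\xi$ adds at most $\delta^2$.

The total error is at most $2\,\mathbb E\,e_k(wt)+4\delta^2$. We have $\mathbb E\,e_k(wt)\le\sup e_k$ and $(w/d)\,\mathbb E\,e_k(wt)\le\int e_k$. Together with (3) and $(w+d)/d\le2/\delta$, these give (4). ∎

### 5.3. The algorithm

Algorithm 1 has two rounds of experiments. The first estimates weight ratios. The second runs one family of experiments for each pivot product and each scale. The parameter $\delta$ is a small constant depending on $k$.

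**Algorithm 1: Learning all choice probabilities from sales**

1. Offer each singleton and each pair $O(n^8\log n)$ times. Call $j$ *active* if its empirical sales rate from $\{j\}$ is at least $2\delta/n$.
2. For each active $j$, set $\hat\nu_j=1$. For $i\ne j$, let $\hat\nu_i$ be the ratio of the sales of $i$ to those of $j$ from $\{i,j\}$, or $\infty$ if $j$ has no such sales. Let $U_j$ contain the active products with $\delta/n\le\hat\nu_i\le2$.
3. For each active $j$ and each power of two $\lambda\in[1,4n]$, divide these estimated weights by $\lambda$ and do the following.
   - If $1/\lambda\ge\delta$, let $D=\{j\}$. Otherwise choose $D\subseteq U_j$ of estimated weight in $[\delta,3\delta)$, and skip this $\lambda$ if none exists.
   - Let $d=\hat\nu(D)$ and $W=\{i\in U_j\setminus D:\hat\nu_i\le1\}$. Obtain $x_i$ and $\kappa_\gamma=\sum_B\beta_\gamma(B)m_B$ from Lemma 3, using the estimated weights.
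   - For each $\gamma$, run $O(n^{k+1})$ trials. In each trial, draw $B$ with probability proportional to $|\beta_\gamma(B)|$. Independently, draw $R\subseteq W$ containing each $i$ with probability $x_i$. Offer $D\cup B\cup R$, and record $Y=\mathbf 1[\text{the customer buys from }D]$.
4. Estimate the choice probabilities of any assortment by (5) and (6) below.

**Proposition 2.** *For every $k\ge8$ there is a constant $C_k$ such that, for all $n$, all weights and all leaving rules, $C_kn^{k+3}$ customers suffice to obtain, with probability at least $0.9$,*
$$\max_S\sum_{i\in S}|\hat p(i,S)-p(i,S)|\le50(k+1)^{3/2}\varphi^{-k}.$$

*Proof.* We may assume that $n$ is large in terms of $k$, since otherwise we can test every assortment. Algorithm 1 uses $O(n^{10}\log n+n^{k+2}\log n)=O(n^{k+3})$ customers. Below, $O(\delta)$ hides only absolute constants.

*The first round.* With probability at least $0.95$, all frequencies in Line 1 are within $n^{-4}$ of their means. Condition on this event.

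By (R), a pair containing an active product $j$ generates a purchase with probability at least $\delta/n$. By (1), the share $\nu_i/(\nu_i+\nu_j)$ is then estimated within $O(n^{-3})$. Before rescaling, it follows that:

- for $i\in U_j$, the estimate $\hat\nu_i$ has relative error at most $1/(10n)$ as an estimate of $\nu_i/\nu_j$;
- if $\hat\nu_i<\delta/n$, then $\nu_i/\nu_j\le2\delta/n$.

*Reducing a target assortment.* Fix $S$ and delete its inactive products. By (R), this changes the customer's choice with probability at most $3\delta$. If nothing remains, output zero.

Otherwise choose a remaining product $j$ relative to which all remaining products have estimated weight at most $2$. The truly heaviest one qualifies. Let $S_0=S\cap U_j$. Choose $\lambda$ so that $\hat\nu(S_0)\in(1/2,1]$ after rescaling.

The set $D$ exists for this pair $(j,\lambda)$. Indeed, if $1/\lambda<\delta$, every product of $U_j$ has rescaled weight below $2\delta$, so $D$ can be built greedily. In either case $\hat\nu(D\setminus S_0)<3\delta$.

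Let $S_1=S_0\cup D$. By (R) and (1), the choices from $S$ and $S_1$ differ with probability $O(\delta)$, and $p(D\setminus S_0,S_1)=O(\delta)$. Put
$$S^+=S_0\setminus D\subseteq W,\qquad w=\hat\nu(S^+),\qquad\theta=p(D,S_1).$$
Then $p(i,S_1)=\theta\,\nu_i/\nu(D)$ for $i\in S_1$, so it remains to estimate $\theta$.

*The estimator.* Take the coefficients $a_{J\gamma}$ of Lemma 3 for $S^+$. For a trial with index $\gamma$, define
$$Z_\gamma=\|\beta_\gamma\|_1\operatorname{sign}(\beta_\gamma(B))\;Y\sum_{\substack{J\subseteq S^+\\|J|\le k}}a_{J\gamma}\prod_{i\in J}\frac{x_i-\mathbf 1[i\in R]}{x_i(1-x_i)}. \tag{5}$$
Independence across products gives, for every fixed $A$,
$$\mathbb E_R\Big[m_R(A)\prod_{i\in J}\frac{x_i-\mathbf 1[i\in R]}{x_i(1-x_i)}\Big]=\mathbf 1[J\subseteq A]\prod_{i\in A\setminus J}(1-x_i).$$
By (2), the sum $Z=\sum_\gamma Z_\gamma$ has mean $\mathbb E[g(A)\psi_{S^+}(A)]$, while $\theta=\mathbb E[g(A)m_{S^+}(A)]$.

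*Bias.* These expectations use the true weights, whereas Lemma 3 was applied to the estimated ones. The probability of any value of $A$ is a sum, over orders, of products of at most $n$ ratios of sums of weights. Each ratio is estimated within a factor $(10n+1)/(10n-1)$. Hence the true law of $A$ is pointwise at most twice the estimated law. Since $0\le g\le1$, inequality (4) gives
$$\frac{w+d}{d}\,|\mathbb EZ-\theta|\le4\varepsilon_k+16\delta.$$

*Variance.* The products in (5) are orthogonal for different $J$, and
$$\sum_{i\in S^+}\frac1{x_i(1-x_i)}\le\frac2\xi\sum_{i\in S^+}(1+n\hat\nu_i)\le\frac{4n}\xi.$$
Thus $\mathbb EZ^2=O(n^k)$. Let $\hat\theta$ be the median of $O(n)$ means, each taken over $O(n^k)$ independent copies of $Z$. By Chebyshev's and Hoeffding's inequalities, $|\hat\theta-\mathbb EZ|\le\delta^2$ except with probability $2^{-n}/20$. The trials depend on $S$ only through $(j,\lambda)$, so a union bound covers all assortments.

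*Conclusion.* Output
$$\hat p(i,S)=\hat\theta\,\hat\nu_i/d\quad(i\in S_0),\qquad\hat p(i,S)=0\quad(i\notin S_0). \tag{6}$$
Since $\hat\nu(S_0)\le w+d$, the total error is at most $4\varepsilon_k+O(\delta)+O(1/n)$. For small $\delta$ and large $n$, this is at most $5\varepsilon_k$. ∎

## 6. A matching lower bound

We hide a category $B$ containing about a $1/(k+1)$ fraction of the products. The leaving rule reacts to the number of failures in $B$, but the reaction is uncorrelated with every polynomial of degree below $k$. The next lemma shows that such a reaction can still have an effect of about $\varphi^{-k}$.

**Lemma 4.** *Let $k\ge8$. There are an integer $M\in[k,\,k^2+2k-2]$ and a function $h_0:\{0,\dots,M\}\to[-1,1]$ such that, for $N\sim\mathrm{Binomial}(M,1/(k+1))$:*

1. *$\mathbb E[h_0(N)P(N)]=0$ for every polynomial $P$ of degree less than $k$;*
2. *$\Pr(N=0)\,h_0(0)\ge\varphi^{-k}/(11k)$.*

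*Proof.* Let $\rho=1/k$ and $U(z)=(1+\rho z)/(1+\rho/z)$. Since $|U|=1$ on the unit circle, the Laurent coefficients $u_{a,l}$ of $U^a$ lie in $[-1,1]$. For an integer $a\ge1$, put
$$M=a+k-1,\qquad h_0(j)=\pm u_{a,j-k},$$
with the sign chosen so that $h_0(0)\ge0$.

If $\deg P<k$, then $\sum_j\binom Mj\rho^jP(j)z^{-j}=(1+\rho/z)^aQ(1/z)$ for a polynomial $Q$ of degree less than $k$. This is checked on falling factorials. Consequently,
$$\sum_j\binom Mj\rho^jP(j)\,u_{a,j-k}=[z^{-k}]\,(1+\rho z)^aQ(1/z)=0.$$
This proves Part 1.

To choose $a$, sum a geometric series on the unit circle:
$$\sum_{a\ge0}\Big(\frac{U(z)}{1+\rho}\Big)^a=\frac{(k+1)(z+\rho)}{1+\rho+z-z^2}.$$
The only pole in the unit disc is $-\omega$, where $\omega=(\sqrt{5+4\rho}-1)/2\ge1/\varphi$. Taking the residue there gives
$$\Big|\sum_{a\ge0}(1+\rho)^{-a}u_{a,-k}\Big|=\frac{(k+1)\,\omega^{k-1}(\omega-\rho)}{\sqrt{5+4\rho}}\ge\frac{(k+1)\varphi^{-k}}3.$$

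The terms with $a\ge k(k+1)$ total at most $(k+1)e^{-k}\le(k+1)\varphi^{-k}/12$ in absolute value, and the term $a=0$ vanishes. Some $a$ with $1\le a<k(k+1)$ therefore has
$$(1+\rho)^{-a}|u_{a,-k}|\ge\varphi^{-k}/(4k).$$
Part 2 follows because $\Pr(N=0)=(1+\rho)^{-M}\ge(1+\rho)^{-a}/e$. ∎

**Proposition 3.** *For every $k\ge8$ there is $c_k>0$ such that the following holds for all sufficiently large $n$. With at most $c_kn^k$ customers, no adaptive procedure solves either task with*
$$\varepsilon=\frac{\varphi^{-k}}{20000\,k^6}.$$
*This is so even if the weights are known to be equal and the leaving rule is known to be cumulative. For optimization, it is so with unit revenues and $\bar c=\lfloor n/(k+1)\rfloor$.*

*Proof.* Let all weights equal one, let $b=\lfloor n/(k+1)\rfloor$, and let $B$ be a set of $b$ products. Take $M$ and $h_0$ from Lemma 4. Write $\langle\cdot,\cdot\rangle$ for the inner product under a uniformly random $M$-subset $A$ of $I$.

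Subtract from $h_0$ its orthogonal projection onto the polynomials of degree less than $k$, under the law of $|A\cap B|$. Call the result $h$, and put $h_B(A)=h(|A\cap B|)$. This law converges to the binomial law of Lemma 4, so $h\to h_0$ as $n\to\infty$. For large $n$,
$$|h|\le2,\qquad\langle h_B,m_B\rangle\ge\varphi^{-k}/(12k). \tag{7}$$

*The leaving rules.* Let $K=M+2\le2k^2$ and $\alpha=1/(40K^2)$. Under the *null rule*, the customer leaves after $l$ failures with probability $q_l=l/(l+K^2)$. Let $G_l=\prod_{j\le l}(1-q_j)$, and note that $G_M\ge1/2$.

Define
$$g_B(A)=G_{|A|}\big(1+\alpha\,h_B(A)\,\mathbf 1[|A|=M]\big).$$
Under *rule $B$*, the leaving probability depends on the set $A$ of failures. It is given by $q(\emptyset)=0$ and
$$1-q(A)=\frac{g_B(A)}{|A|^{-1}\sum_{i\in A}g_B(A\setminus\{i\})}.$$
This differs from $q_{|A|}$ only when $|A|\in\{M,M+1\}$, and then by at most $3\alpha$. Consecutive values among $q_{M-1},\dots,q_{M+2}$ differ by at least $1/(4K^2)=10\alpha$. Rule $B$ is therefore valid and cumulative.

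By induction, $g_B(A)$ is the probability of staying after the failures $A$, given that $A$ is the top of the ranking. Let $F_0(S)$ and $F_B(S)$ be the purchase probabilities under the two rules. Then
$$F_B(S)-F_0(S)=\frac{\alpha\,G_M\,|S|}{n-M}\,\langle h_B,m_S\rangle. \tag{8}$$
By (7) and $b/(n-M)\ge1/(2k)$,
$$F_B(B)-F_0(B)\ge\frac{\varphi^{-k}}{7680\,k^6}>2\varepsilon. \tag{9}$$

*A fixed assortment reveals little about $B$.* We use the standard decomposition of functions on $M$-subsets, valid for $n\ge2M$ (see Diaconis 1988). This space is an orthogonal sum $V_0\oplus\dots\oplus V_M$ of pairwise nonisomorphic, absolutely irreducible representations of the symmetric group. Their dimensions are $\dim V_l=\binom nl-\binom n{l-1}$, and $V_0\oplus\dots\oplus V_{k-1}$ is spanned by the functions $\mathbf 1[J\subseteq A]$ with $|J|<k$.

The conditional mean of $\mathbf 1[J\subseteq A]$ given $|A\cap B|$ is a polynomial of degree at most $|J|$. Hence $h_B$ has no component in $V_0,\dots,V_{k-1}$. For a uniformly random $B$, Schur's orthogonality relations give
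$$\mathbb E_B\langle h_B,m_S\rangle^2=\sum_{l=k}^M\frac{\|h_B^{(l)}\|_2^2\,\|m_S^{(l)}\|_2^2}{\dim V_l}\le O(n^{-k})\Big(1-\frac{|S|}n\Big). \tag{10}$$
Here superscripts denote components in $V_l$, and we used $\|m_S\|_2^2\le1-|S|/n$. The implied constants in the rest of this proof depend only on $k$.

Under both rules, a purchased product is uniform on $S$, so only the purchase indicator is informative. The rules give the same outcomes for $S=\emptyset$ and $S=I$. For any other $S$, considering the customer's first choice gives
$$F_B(S)\ge|S|/n,\qquad1-F_B(S)\ge q_1(1-|S|/n).$$
The Kullback–Leibler divergence from the null outcome to the outcome under rule $B$ is at most $(F_B-F_0)^2/(F_B(1-F_B))$. By (8) and (10), its mean over $B$ is $O(n^{-k})$, uniformly in $S$.

*Adaptive procedures.* Let $\mathbb P_0$ and $\mathbb P_B$ be the laws of the transcript, including the procedure's randomness, after $T$ customers. Under $\mathbb P_0$, the offered assortments are independent of $B$. The chain rule therefore gives
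$$\mathbb E_B\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_B)=O(Tn^{-k}).$$
For small $c_k$ and $T\le c_kn^k$, Pinsker's inequality shows that the mean total variation distance between $\mathbb P_0$ and $\mathbb P_B$ is at most $1/10$.

By (9), a successful predictor distinguishes $\mathbb P_0$ from $\mathbb P_B$ through its estimate at $S=B$. The distance would then be at least $1/3$ for every $B$, a contradiction.

For optimization, $F_0(S)$ is a nondecreasing function of $|S|$. By (9), a feasible output $\hat S$ that is $\varepsilon$-optimal under rule $B$ satisfies
$$F_B(\hat S)\ge F_B(B)-\varepsilon>F_0(\hat S)+\varepsilon.$$
Under $\mathbb P_0$ with an independent $B$, this event has probability $O(n^{-k})$ by (8) and (10). The mean success probability under $\mathbb P_B$ is thus at most $1/10+o(1)<2/3$. ∎

## 7. Conclusions

Under a single logit ranking, the effect of product unavailability can be learned from sales without a parametric form. For fixed additive accuracy $\varepsilon$, the required number of customers is polynomial in $n$, with degree $\log_\varphi(1/\varepsilon)$ to leading order. Knowing that customers become less patient with every failure does not change this leading term.

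From a management perspective, the result measures the value of recording failed attempts. Suppose the retailer could observe complete lists, that is, the products that each customer would try before leaving. Hoeffding's inequality and a union bound over the $3^n$ pairs $D\subseteq S$ show that $O(n/\varepsilon^2)$ lists would then suffice. With sales alone, the degree of the polynomial must grow as the accuracy improves.

The results have limits. They are asymptotic in $n$, and the constants in Proposition 2 are very large. Algorithm 1 needs no-purchase outcomes to be observed, and its experiments may exceed the cardinality limit. The lower bound uses rules that depend on the whole set of failures, so it does not apply to the product-and-position form of Mehrani and Sefair (2020). We leave open the exponent when several unobserved customer categories have different logit weights.
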